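# Deconvolution of Positive Definite Matrices from Replicates with Unknown, Anisotropic Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random positive definite matrix $X$ is observed through replicates $Y_i=\varepsilon_i^{1/2}X\varepsilon_i^{1/2}$. The errors are independent, and their unknown laws need be neither equal nor orthogonally invariant. We prove a noncommutative form of Kotlarski's lemma. If $X$ and $\varepsilon_2$ have compact support, $\varepsilon_1$ has all moments, and the linear map $x\mapsto\mathbb E\,\varepsilon_1^{1/2}x\varepsilon_1^{1/2}$ is known, then two replicates determine all three laws. If the support of $X$ is also convex, then $\varepsilon_2$ may be arbitrary and the condition $\mathbb E\,\varepsilon_1^{1/2}=\mathbf I_m$ can replace knowledge of that map. With three replicates, one error having mean $\mathbf I_m$, we construct an explicit density estimator. For compactly supported Sobolev densities of order $\sigma$, and over error classes containing bounded or Wishart errors, it attains the rate $(\log n)^{-2\sigma}$. This rate is minimax even when the error laws are revealed.

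## 1 Introduction

Positive definite matrices are measured with error in diffusion tensor imaging (DTI) and in the study of transmission lines. Kim and Richards [13] modeled a noisy reading of a random matrix $X$ as $Y=\varepsilon^{1/2}X\varepsilon^{1/2}$, and asked for a nonparametric estimator of the density of $X$. They took the law of $\varepsilon$ to be known and orthogonally invariant, and justified invariance by reference to the ventricles of the brain. Invariance is harder to defend in white matter, where water has a preferred direction, and the error law is seldom known. An investigator can, however, repeat a scan. We show that repeated measurements can replace both assumptions.

The same composition is the standard generative model in the Bures–Wasserstein geometry of covariance matrices [16], because $\varepsilon^{1/2}$ is the optimal transport map from $N(0,X)$ to $N(0,Y)$. The order of the factors matters. For invariant errors, the Helgason–Fourier transform factorizes the reversed composition $X^{1/2}\varepsilon X^{1/2}$, which is the one analyzed in [10]. Given $X=x$, the mean of the reversed composition is a multiple of $x$. The mean of $Y$ is $\alpha x+\beta(\operatorname{tr}x)\mathbf I_m$, with $\beta>0$ unless $\varepsilon$ is scalar. We study the composition as it is written in [13], to which that factorization does not apply.

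The minimax results of [10], and of [12] for the hyperbolic plane, concern known, invariant errors. For additive errors, Kotlarski [14] showed that two replicates identify unknown error laws; see [5, 6, 8, 15] for extensions and estimators. These arguments factorize a joint characteristic function, and so depend on commutativity. Hu and Schennach [11] identify general latent variables from three measurements, under injectivity hypotheses. We know of no earlier results for unknown, anisotropic errors on positive definite matrices.

In place of commutativity we use the fact that $x\mapsto txt$ is a positive definite linear map whenever $t$ is a positive definite matrix. Section 3 gives three sets of conditions under which two replicates identify a compactly supported $X$ and both errors. Section 4 constructs an estimator from three replicates, one of them centered. Under finite moment conditions it recovers the moments of $X$ at the parametric rate. Section 5 shows that, for compactly supported densities and errors with bounded or gamma-type moments, it attains the minimax rate $(\log n)^{-2\sigma}$. This is the rate obtained in [10, 13] with a known Wishart error. We obtain no rate of convergence for two replicates.

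## 2 Preliminaries

$\mathcal P_m$: The space of $m\times m$ positive definite matrices, $m\ge2$, with invariant measure $\mathrm d_*x$.

$\mathcal S_m$: The symmetric matrices, with inner product $\langle x,y\rangle=\operatorname{tr}xy$, norm $|x|$, and orthonormal coordinates $z_1,\dots,z_d$, where $d=m(m+1)/2$.

$\mathcal V_j$: The homogeneous polynomials of degree $j$ on $\mathcal S_m$. Each $p\in\mathcal V_j$ equals $\langle a_p,x^{\otimes j}\rangle$ for a unique symmetric tensor $a_p$, and we put $|p|=|a_p|$. Then $|p(x)|\le|p|\,|x|^j$ and $|pq|\le|p|\,|q|$.

### The Deconvolution Problem with Replicates

Let $X,\varepsilon_1,\dots,\varepsilon_r\in\mathcal P_m$ be independent. Put $T_i=\varepsilon_i^{1/2}$ and $Y_i=T_iXT_i$.

**The Problem:** Estimate the law of $X$ from $n$ independent copies of $(Y_1,\dots,Y_r)$, the laws of the errors being unknown.

For $x,y\in\mathcal P_m$, the equation $txt=y$ has exactly one solution in $\mathcal P_m$:
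$$t(x,y)=x^{-1/2}(x^{1/2}yx^{1/2})^{1/2}x^{-1/2}. \tag{2.1}$$
Hence the law of $\varepsilon_i$ is determined by that of $(X,Y_i)$. It is also determined by $x$ and the law of $T_ixT_i$, for any one $x$.

### The Moment Operators

Whenever the expectations exist, define
$$L_ix=\mathbb E\,T_ixT_i,\qquad (M_ip)(x)=\mathbb E\,p(T_ixT_i).$$
Thus $\mathbb E[Y_i\mid X]=L_iX$ and $\mathbb E[p(Y_i)\mid X]=(M_ip)(X)$.

**Lemma 1.** If $\mathbb E|\varepsilon_i|^j<\infty$, then $M_i$ is a self-adjoint operator on $\mathcal V_j$ with eigenvalues between $\mathbb E\lambda_{\min}(\varepsilon_i)^j$ and $\mathbb E\lambda_{\max}(\varepsilon_i)^j$. In particular it is invertible. The same holds for $L_i$ on $\mathcal S_m$, with $j=1$.

*Proof.* If $t$ has eigenvalues $t_1,\dots,t_m$, then $x\mapsto txt$ is self-adjoint on $\mathcal S_m$ with eigenvalues $t_kt_l$. Its $j$th tensor power is self-adjoint, preserves symmetric tensors, and has eigenvalues between $\lambda_{\min}(t^2)^j$ and $\lambda_{\max}(t^2)^j$. Take expectations of the associated quadratic form. ∎

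The next lemma is the familiar uniqueness of Bures–Wasserstein barycenters [1, 3, 16].

**Lemma 2.** If $TxT$ and $\tilde T\tilde x\tilde T$ have the same law, and $\mathbb ET=\mathbb E\tilde T=\mathbf I_m$, then $x=\tilde x$.

*Proof.* Let $F(b,y)=\operatorname{tr}(b^{1/2}yb^{1/2})^{1/2}$. Since $F(b,txt)$ is the sum of the singular values of $b^{1/2}tx^{1/2}$,
$$\operatorname{tr}bt+\operatorname{tr}xt-2F(b,txt)=\min_{o\in O(m)}|t^{1/2}(b^{1/2}o-x^{1/2})|^2 .$$
The right side vanishes exactly when $b=x$. If $x\neq\tilde x$, then
$$\operatorname{tr}\tilde x=\mathbb EF(\tilde x,\tilde T\tilde x\tilde T)=\mathbb EF(\tilde x,TxT)<\tfrac12(\operatorname{tr}\tilde x+\operatorname{tr}x).$$
Interchanging the two models gives a contradiction. ∎

### Sobolev Classes

Let $\Delta$ be the invariant Laplacian, and let $\|\cdot\|$ be the norm of $L^2(\mathrm d_*x)$. Fix $A>1$ and $\sigma,Q>0$.

$\Omega$: The set $\{x:A^{-1}\mathbf I_m\preceq x\preceq A\mathbf I_m\}$.

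$\mathcal F$: The densities $f$ with respect to $\mathrm d_*x$ that vanish off $\Omega$ and satisfy $\|\Delta^{\sigma/2}f\|^2\le Q$.

The operator $\Delta$ is elliptic and its spectrum is bounded away from zero. Hence, for functions supported in $\Omega$, the norm $\|\Delta^{\sigma/2}f\|$ is equivalent to the Euclidean $H^\sigma$ norm. The Lebesgue densities of the laws in $\mathcal F$ are therefore bounded in $H^\sigma(\mathcal S_m)$.

**Lemma 3.** There is $C_0\ge1$ such that $\mathbb E\,p(X)^2\ge C_0^{-j}|p|^2$ whenever $f_X\in\mathcal F$ and $p\in\mathcal V_j$.

*Proof.* We may assume $j\ge1$. By Markov's inequality, the set $E=\{x\in\Omega:p(x)^2\le2\,\mathbb Ep(X)^2\}$ has probability at least $1/2$. The densities are bounded in $L^2$, so the volume of $E$ is bounded below. The Remez inequality of [4] states that, for a convex body $\mathcal K\subset\mathbb R^d$, a measurable $E\subset\mathcal K$, and a polynomial $p$ of degree $j$,
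$$\sup_{\mathcal K}|p(x)|\le\big(4d\operatorname{vol}\mathcal K/\operatorname{vol}E\big)^j\sup_E|p(x)|.$$
Take $\mathcal K=\{|x|\le A\sqrt m\}$. By polarization, $|p|\le C^j\sup_{\mathcal K}|p(x)|$, and the lemma follows. ∎

## 3 Identification from Two Replicates

A single measurement cannot suffice, because a random scalar factor can be moved between $X$ and $\varepsilon_1$. In Kotlarski's lemma the mean of one error is given, so that the regression of $Y_1$ on $X$ is known. Condition (A) below is the analog of that hypothesis. Conditions (B) and (C) only center the error.

**Theorem 1.** Consider the models in which $X$ has compact support in $\mathcal P_m$ and one fixed condition from the following list holds.

(A) $\varepsilon_2$ has compact support in $\mathcal P_m$, and $L_1$ equals a given linear map.

(B) The determinant attains its maximum over the support of $X$ at only one point, and $\mathbb ET_1=\mathbf I_m$.

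(C) $m=2$, $\varepsilon_2$ has compact support in $\mathcal P_2$, and $\mathbb ET_1=\mathbf I_2$.

Among these models, the law of $(Y_1,Y_2)$ determines the law of $\varepsilon_1$. If $\varepsilon_1$ has moments of all orders, it also determines the laws of $X$ and $\varepsilon_2$.

No densities are required. Since $\log\det$ is strictly concave, the first part of (B) holds for every compact convex support, and (B) places no restriction on $\varepsilon_2$.

In each case the proof isolates a single value of $X$. This resembles the use of separability in nonnegative matrix factorization [7]. There separability is assumed, whereas in (A) and (C) we derive it.

*Proof.* Take two models with the same law of $(Y_1,Y_2)$, and mark the second with tildes. Let $S$ be the support of $X$. We first find $x_*$ and $\tilde x_*$ such that
$$T_1x_*T_1\overset{\mathcal L}{=}\tilde T_1\tilde x_*\tilde T_1. \tag{3.1}$$

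In cases (A) and (C), let $\Theta$ be the support of $T_2$. Then $\mathcal Y=\{txt:t\in\Theta,\ x\in S\}$ is the support of $Y_2$, so it is the same in both models. Say that $y\in\mathcal Y$ *pins* $x$ if every representation $y=tx_1t$ with $t\in\Theta$ and $x_1\in S$ has $x_1=x$. In that case, by compactness, $X$ is uniformly close to $x$ on the event $\{|Y_2-y|<\delta\}$ as $\delta\to0$. This event has positive probability, and $T_1$ is independent of $(X,Y_2)$. Hence the conditional law of $Y_1$ tends to that of $T_1xT_1$. To prove (3.1), it is enough to find one $y$ that pins a point in both models.

*Case (A).* Let $\Gamma=\max\{\langle x,y\rangle:x\in S,\ y\in\mathcal Y\}$, attained at $(x_*,y_*)$. If $y_*=txt$ with $t\in\Theta$ and $x\in S$, then
$$\langle x_*-x,\;t(x_*-x)t\rangle=\langle x_*,tx_*t\rangle+\langle x,txt\rangle-2\Gamma\le0 .$$
By positivity, $x=x_*$. So in any model, the second member of a maximizing pair pins the first.

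It follows that $L_1^{-1}\mathbb E[Y_1\mid|Y_2-y_*|<\delta]\to x_*$. In the second model the same quantity equals $\mathbb E[\tilde X\mid|\tilde Y_2-y_*|<\delta]$. Thus $x_*$ lies in the convex hull of $\tilde S$, and some $\tilde x_*\in\tilde S$ has $\langle\tilde x_*,y_*\rangle\ge\Gamma$. In particular $\tilde\Gamma\ge\Gamma$, and by symmetry $\tilde\Gamma=\Gamma$. So $(\tilde x_*,y_*)$ is a maximizing pair in the second model, and $y_*$ pins $\tilde x_*$. This proves (3.1). Taking means gives $x_*=\tilde x_*$.

*Case (C).* Among the points of $\mathcal Y$ with largest determinant, let $y_*$ have largest trace. Suppose that $y_*=t_1x_1t_1=t_2x_2t_2$ in either model. Both $t_1$ and $t_2$ maximize the determinant on the support of the second error. So $w=t_1t_2^{-1}$ is diagonalizable with eigenvalues $e^{\pm\alpha}$ for some real $\alpha$.

The points $wy_*w'=t_1x_2t_1$ and $w^{-1}y_*(w^{-1})'=t_2x_1t_2$ lie in $\mathcal Y$ and have the same determinant as $y_*$. If $\alpha\ne0$, then
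$$\operatorname{tr}\big(w^sy_*(w^s)'\big)=c_1e^{2\alpha s}+c_2+c_3e^{-2\alpha s},\qquad c_1,c_3>0 .$$
This is strictly convex in $s$, so one of those two points has larger trace than $y_*$, a contradiction. Hence $t_1=t_2$ and $x_1=x_2$, and $y_*$ pins a point in both models.

*Case (B).* We begin with Kotlarski's argument and an analytic continuation, as in [8, 14]. Let $V=\log\det X$. Let $\varphi,\varphi_1,\varphi_2$ be the characteristic functions of $V$, $\log\det\varepsilon_1$, $\log\det\varepsilon_2$. The product $\varphi(s+u)\varphi_1(s)\varphi_2(u)$ is the same in both models, and no factor vanishes near the origin. There the function
$$\chi=\varphi/\tilde\varphi=\tilde\varphi_1/\varphi_1=\tilde\varphi_2/\varphi_2$$
satisfies $\chi(s+u)=\chi(s)\chi(u)$ and $\chi(-s)=\overline{\chi(s)}$. So $\chi(u)=e^{\mathrm icu}$ for some real $c$.

For bounded $h$ we have $\mathbb E[h(Y_1)e^{\mathrm iu\log\det Y_2}]=\varphi_2(u)\,\mathbb E[h(Y_1)e^{\mathrm iuV}]$. Therefore
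$$\mathbb E[h(Y_1)e^{\mathrm iuV}]=\mathbb E[h(\tilde Y_1)e^{\mathrm iu(\tilde V+c)}]$$
for small $u$. Both sides are entire in $u$, so $(Y_1,V)\overset{\mathcal L}{=}(\tilde Y_1,\tilde V+c)$. Condition the last coordinate to lie within $\delta$ of its essential supremum, and let $\delta\to0$. This gives (3.1), with $x_*$ and $\tilde x_*$ the points of largest determinant.

*Conclusion.* In cases (B) and (C), Lemma 2 gives $x_*=\tilde x_*$. In every case, (2.1) and (3.1) now show that $\varepsilon_1\overset{\mathcal L}{=}\tilde\varepsilon_1$.

If $\varepsilon_1$ has all moments, then for every polynomial $p$ and bounded $h$,
$$\mathbb E[p(X)h(Y_2)]=\mathbb E[(M_1^{-1}p)(Y_1)h(Y_2)].$$
The right side is the same in both models. By the Weierstrass theorem, the laws of $(X,Y_2)$ agree. By (2.1), so do the laws of $\varepsilon_2$. ∎

**Corollary.** Let $f_X\in\mathcal F$, let $L_1$ be known, and let both errors take values in a given compact subset of $\mathcal P_m$. Then two replicates yield an estimator of $f_X$ that is consistent in $L^2$, uniformly over $f_X$ and both error laws.

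*Proof.* The set of models is compact when $\mathcal F$ carries the $L^2$ topology and the error laws carry the weak topology. The map from a model to the law of $(Y_1,Y_2)$ is continuous, and is injective by Theorem 1(A). Its inverse is therefore uniformly continuous. Choose a model whose law is nearest to the empirical measure in the bounded Lipschitz metric. The empirical measure converges in that metric uniformly over all laws on a fixed compact set. ∎

### Errors with Heavy Tails

Finitely many moments of the errors do not suffice to identify $X$, whatever the number of replicates.

**Example.** Let $m=2$. Write the matrices of determinant one as
$$\cosh\alpha\,\mathbf I_2+\sinh\alpha\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix},$$
with invariant measure $\sinh\alpha\,\mathrm d\alpha\,\mathrm d\theta$. For an integer $\ell\ge2$, let each $T_i$ have density proportional to $(\operatorname{tr}t)^{-2\ell-1}$ on this surface. Then $\mathbb E|\varepsilon_i|^j<\infty$ for $j<\ell$, and multiplication by a constant centers either $T_i$ or $\varepsilon_i$.

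For $x$ on the surface, put $y=txt$ and $s=x^{1/2}tx^{1/2}$, so that $s^2=x^{1/2}yx^{1/2}$. Squaring doubles $\alpha$, so the map $t\mapsto y$ has Jacobian $2\operatorname{tr}s$. The Cayley–Hamilton identity gives $y+x^{-1}=(\operatorname{tr}s)\,t$ and $(\operatorname{tr}s)^2=2+\operatorname{tr}xy$. Hence the density of $T_ixT_i$ is a constant multiple of
$$(2+\operatorname{tr}xy)^{\ell}\,(\operatorname{tr}x+\operatorname{tr}y)^{-2\ell-1}.$$
This is a trigonometric polynomial of degree at most $\ell$ in the angle $\theta$ of $x$. The joint density of $r$ replicates has degree at most $r\ell$. Consequently the law of $(Y_1,\dots,Y_r)$ is unchanged when we add to $f_X$ a term $\psi(\det x,\alpha)\cos N\theta$ with $N>r\ell$. For suitable $f_X$ and small $\psi$, both densities are smooth and have the same compact convex support.

## 4 Deconvolution Density Estimation from Three Replicates

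We now assume that $X$ has a density and that
$$\mathbb E\,\varepsilon_3=\mathbf I_m. \tag{4.1}$$
The other two errors need not be centered. Write $L=L_3$; this map is unknown. Let $\mathbb E_n$ denote the sample average, and fix a degree $k\ge m$. We assume that the moments used below are finite.

### Unbiased Polynomials

For $p\in\mathcal V_j$, put $Up=M_2^{-1}(p\circ L)$, so that
$$\mathbb E[(Up)(Y_2)\mid X]=p(LX).$$
Write each monomial $\pi$ of degree $j\ge1$ as $\pi=z_s\pi^-$, with $s$ as small as possible. Conditioning on $X$ gives
$$\mathbb E[q(Y_1)\,(U\pi)(Y_2)]=\mathbb E[q(Y_1)\,(U\pi^-)(Y_2)\,z_s(Y_3)],\qquad q\in\mathcal V_j. \tag{4.2}$$

This is a square linear system for $U\pi$. It is nonsingular, because $\mathbb E[q(Y_1)p(Y_2)]=\mathbb E[(M_1q)(X)(M_2p)(X)]$, the operators $M_i$ are invertible, and $X$ has a density. Starting from $U1=1$, the observable moments thus determine $U$.

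We define $\widehat U$ on $\mathcal V_0,\dots,\mathcal V_k$ by the same recursion, with $\mathbb E_n$ in place of $\mathbb E$. The use of a third measurement as a multiplication operator goes back to [2, 11]. Here the grading by degree lets linear equations replace the eigendecomposition used there.

### Recovering the Linear Map

Since $M_2\det=(\mathbb E\det\varepsilon_2)\det$, the polynomial $D=U^{-1}\det$ is
$$D(x)=(\mathbb E\det\varepsilon_2)\,\det(L^{-1}x).$$
By (4.1), $L\mathbf I_m=\mathbf I_m$. As $L$ is self-adjoint, also $\operatorname{tr}L^{-1}x=\operatorname{tr}x$. Therefore $D(\mathbf I_m+x)/D(\mathbf I_m)=\det(\mathbf I_m+L^{-1}x)$. If $D_2$ denotes the quadratic part of $D(\mathbf I_m+x)$, then
$$\langle x,L^{-2}x\rangle=(\operatorname{tr}x)^2-2D_2(x)/D(\mathbf I_m). \tag{4.3}$$
By Lemma 1, $L^{-1}$ is the positive definite square root of the operator in (4.3). Let $\widehat G$ be the estimator of $L^{-1}$ obtained by using $\widehat U$ in place of $U$.

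Our estimator of $\mathbb Ep(X)$, for $p$ of degree at most $k$, is
$$\widehat\mu(p)=\mathbb E_n\big[\widehat U(p\circ\widehat G)(Y_2)\big]. \tag{4.4}$$
If any inverse or square root above is undefined, we set $\widehat\mu=0$.

**Theorem 2.** Suppose that $X$ has a density and that (4.1) holds.

(i) Fix $k\ge m$, and let $\mathbb E|X|^{4k}$ and $\mathbb E|\varepsilon_i|^{2k}$, $i=1,2,3$, be finite. Then the variables $\sqrt n\,(\widehat\mu(p)-\mathbb Ep(X))$, for $\deg p\le k$, converge jointly to a centered normal law.

(ii) Among such models in which the errors have all moments and $\mathbb Ee^{c|X|}<\infty$ for some $c>0$, the law of $(Y_1,Y_2,Y_3)$ determines the laws of $X,\varepsilon_1,\varepsilon_2,\varepsilon_3$.

*Proof.* (i) The estimator is a function of finitely many sample moments, each with finite variance. This function is smooth near the population moments. Its value there is $\mathbb Ep(X)$, because $U(p\circ L^{-1})=M_2^{-1}p$. Apply the delta method.

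(ii) Equations (4.2) and (4.3) determine $U$ and $L$, and hence $M_2$ and all moments of $X$. The bilinear forms $\mathbb E[q(Y_1)p(Y_2)]$ then determine $M_1$. For each $i$, choose $l\in\{1,2\}$ with $l\ne i$. For bounded $h$,
$$\mathbb E[p(X)h(Y_i)]=\mathbb E[(M_l^{-1}p)(Y_l)h(Y_i)].$$
Since $X$ has an exponential moment, these quantities determine the law of $(X,Y_i)$. Now apply (2.1). ∎

The comparison of two groups of subjects was a motivation of [13]. By part (i), their moments can be compared at the parametric rate, even if the groups have different unknown error laws.

### A Nonparametric Deconvolution Density Estimator

Let $f_X\in\mathcal F$ and $\delta=(e^2A\sqrt m)^{-1}$. As in [9, 17], we approximate the characteristic function by a polynomial. Let $\widehat\varphi(\xi)$ be the point of the closed unit disc nearest to
$$\sum_{j=0}^k\frac{\mathrm i^j}{j!}\,\widehat\mu\big(\langle\xi,\cdot\rangle^j\big).$$
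Our estimator of $f_X$ is
$$f_X^n(x)=\mathbf 1_\Omega(x)\,\frac{\mathrm dx}{\mathrm d_*x}\;\operatorname{Re}\frac1{(2\pi)^d}\int_{|\xi|\le\delta k}e^{-\mathrm i\langle\xi,x\rangle}\,\widehat\varphi(\xi)\,\mathrm d\xi. \tag{4.5}$$

## 5 Rates of Convergence of the Estimator

$a_n\ll b_n$: $a_n\le Cb_n$ for some constant $C$ and all large $n$.

$\mathcal E(a,B)$, for $a\ge0$ and $B\ge1$: The error laws such that, with $\gamma_j=(j!)^a$,
$$\mathbb E\lambda_{\min}(\varepsilon)^j\ge B^{-j}\gamma_j,\qquad \mathbb E\lambda_{\max}(\varepsilon)^j\le B^j\gamma_j,\qquad j=1,2,\dots$$

**Example.** The class $\mathcal E(0,B)$ contains every law with $B^{-1}\mathbf I_m\preceq\varepsilon\preceq B\mathbf I_m$, including discrete and singular laws.

**Example.** Let $\varepsilon$ have the Wishart distribution $W_m(N,\Sigma)$, with $N>m-1$ and any $\Sigma\in\mathcal P_m$. Then $\varepsilon=S\Theta$, where $S=\operatorname{tr}\Sigma^{-1}\varepsilon$ is $\chi^2_{Nm}$ and is independent of the bounded matrix $\Theta$. Since $\mathbb E\lambda_{\min}(\Theta)^j\ge(\mathbb E\lambda_{\min}(\Theta))^j$, this law belongs to $\mathcal E(1,B)$ for large $B$.

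**Theorem 3.** There is $\delta_0>0$, depending only on $m,\sigma,Q,A,a,B$, such that the estimator (4.5) with $k=\max(m,\lfloor\delta_0\log n\rfloor)$ satisfies
$$\sup\mathbb E\,\|f_X^n-f_X\|^2\ll(\log n)^{-2\sigma}.$$
The supremum is over $f_X\in\mathcal F$ and all triples of error laws in $\mathcal E(a,B)$ that satisfy (4.1).

*Proof.* The letter $C$ denotes constants, varying from line to line, that depend only on the six listed parameters.

*Step 1: The sample moments.* Let
$$\eta=\max_{0\le j,l\le k,\ e\in\{0,1\}}\ (\gamma_j\gamma_l)^{-1}\big|(\mathbb E_n-\mathbb E)\,Y_1^{\otimes j}\otimes Y_2^{\otimes l}\otimes Y_3^{\otimes e}\big| .$$
We have $|Y_i|\le A\sqrt m\,\lambda_{\max}(\varepsilon_i)$ and $\gamma_{2j}\le4^{aj}\gamma_j^2$. Hence
$$\mathbb E\eta^2\le C^k/n. \tag{5.1}$$
By Lemma 1, $M_i^{-1}$ has norm at most $B^j/\gamma_j$ on $\mathcal V_j$. So for $v\in\mathcal V_j$ and $u\in\mathcal V_l$ with $j,l\le k$,
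$$\big|(\mathbb E_n-\mathbb E)\big[(M_1^{-1}v)(Y_1)\,(M_2^{-1}u)(Y_2)\,z_s(Y_3)^e\big]\big|\le B^{2k}\eta\,|v|\,|u|. \tag{5.2}$$
This holds for all $u$ and $v$ simultaneously. We may therefore apply it to data-dependent polynomials, with $\mathbb E$ averaging over a fresh observation.

*Step 2: The recursion.* Put $\kappa=(C_0B^2)^k\eta$, and suppose that $\kappa\le1/2$. Lemma 3 and (5.2), with $v=u$, show that the empirical systems (4.2) are nonsingular.

For a monomial $\pi=z_s\pi^-$ of degree $j\le k$, set
$$u_\pi=M_2\widehat U\pi,\qquad v=u_\pi-(z_s\circ L)\,u_{\pi^-}.$$
Take $q=M_1^{-1}v$ in the empirical version of (4.2), and apply (5.2) to each side. This yields
$$\mathbb Ev(X)^2\le B^{2k}\eta\,|v|\,(|u_\pi|+|u_{\pi^-}|).$$
By Lemma 3,
$$|v|\le\kappa\,(|u_\pi|+|u_{\pi^-}|). \tag{5.3}$$

Since $|z_s\circ L|\le B$, it follows that $|u_\pi|\le3B|u_{\pi^-}|$. Thus $|u_\pi|\le(3B)^j$ and $|v|\le2\kappa(3B)^j$. Moreover,
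$$u_\pi-\pi\circ L=(z_s\circ L)(u_{\pi^-}-\pi^-\circ L)+v,$$
so by induction $|u_\pi-\pi\circ L|\le2j\kappa(3B)^j$. Note that the factor $C_0^k$ enters this bound once, and is not compounded along the recursion.

The absolute values of the coefficients of $p\in\mathcal V_j$ sum to at most $d^{j/2}|p|$. We conclude that
$$|M_2\widehat Up-p\circ L|\le C^k\eta\,|p|,\qquad p\in\mathcal V_j,\ j\le k. \tag{5.4}$$

*Step 3: The linear map.* On the fixed space $\mathcal V_m$, both $U$ and $U^{-1}$ have norm at most $C$. By (5.4), $\widehat U-U$ has norm at most $C^k\eta$ there. Also $D(\mathbf I_m)\ge B^{-m}$, and the eigenvalues of $L^{-2}$ lie in $[B^{-2},B^2]$. The inversion, division and square root that define $\widehat G$ are therefore Lipschitz on neighborhoods of fixed size.

So there is a constant $C_1$ with the following property. On the event $\mathcal A=\{\eta\le C_1^{-k}\}$ we have $\kappa\le1/2$, the estimator $\widehat G$ is defined, and $\widehat G-L^{-1}$ has norm at most $\min(1,C^k\eta)$.

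*Step 4: The moments.* On $\mathcal A$, let $p\in\mathcal V_j$ with $j\le k$, and put $u=M_2\widehat U(p\circ\widehat G)$. By (5.4) and Step 3,
$$|u-p|\le|u-p\circ\widehat G\circ L|+|p\circ\widehat G\circ L-p|\le C^k\eta\,|p| .$$
Now $\widehat\mu(p)=\mathbb E_n(M_2^{-1}u)(Y_2)$. By (5.2), this differs from $\mathbb Eu(X)$ by at most $B^{2k}\eta|u|$. Since $X$ is bounded,
$$|\widehat\mu(p)-\mathbb Ep(X)|\le C^k\eta\,|p|. \tag{5.5}$$

*Step 5: The density.* Let $\varphi$ be the characteristic function of $X$, and let $|\xi|\le\delta k$. The Taylor remainder of $\varphi$ after degree $k$ is at most
$$(\delta kA\sqrt m)^{k+1}/(k+1)!\le e^{-k}.$$
The polynomial $\langle\xi,\cdot\rangle^j$ has norm $|\xi|^j$. So (5.5) gives $|\widehat\varphi(\xi)-\varphi(\xi)|\le C^k\eta+e^{-k}$ on $\mathcal A$.

Off $\mathcal A$ this error is at most $2$, and $\mathbb P(\mathcal A^c)\le C^k/n$ by (5.1). By Plancherel's formula and the $H^\sigma$ bound,
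$$\mathbb E\|f_X^n-f_X\|^2\le Ck^d\big(C^k/n+e^{-2k}\big)+Ck^{-2\sigma}.$$
For small $\delta_0$ we have $C^k\ll n^{1/2}$, and the last term dominates. ∎

### The Lower Bound

For the lower bound we assume that $\sigma>1/2$. We also take $Q$ large enough that $\mathcal F$ contains a smooth $f_0$ with $f_0(\mathbf I_m)>0$ and $\|\Delta^{\sigma/2}f_0\|^2<Q$.

**Theorem 4.** Fix any number $r\ge1$ of replicates. Let the errors have a common law $\nu$ that is known to the estimator. Then
$$\inf_{\widehat f}\ \sup_{f_X\in\mathcal F}\mathbb E\|\widehat f-f_X\|^2\gg(\log n)^{-2\sigma}$$
in each of the following cases.

(i) $\nu$ is any fixed Wishart law $W_m(N,\Sigma)$, $N>m-1$.

(ii) $\nu=\nu_n$ is a suitably chosen law in $\mathcal E(a,B)$ with mean $\mathbf I_m$. Here we assume that $\mathcal E(a,B/4)$ contains a law with mean $\mathbf I_m$.

*Proof.* Let $k=\lceil\log n\rceil$. In both cases we write $\varepsilon_i=e^{W_i}\Theta_i$, where $W=(W_1,\dots,W_r)$ is independent of the $\Theta_i$. We shall arrange that the law $\lambda$ of $W$ satisfies
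$$\|(1-\tau_h)^k\lambda\|_{TV}\le C(2rkh)^k,\qquad h>0, \tag{5.6}$$
where $\tau_h$ is translation by $(h,\dots,h)$.

In case (i), take $W_i=\log S_i$, with $S_i$ the chi-squared variable of the Wishart example. Its density is proportional to $\exp(Nmw/2-e^w/2)$. This function is entire, and its $L^1$ norms on the lines $\operatorname{Im}w=y$, $|y|\le1$, are bounded. By Cauchy's formula, the $k$th derivative of the density of $W$ in the direction $(1,\dots,1)$ has $L^1$ norm at most $Ck!$. This gives (5.6).

In case (ii), let each $W_i$ be a sum of $k$ independent variables uniform on $[-1/(2k),1/(2k)]$. Let $\Theta_i=\varepsilon_i^0/\mathbb Ee^{W_i}$, where the $\varepsilon_i^0$ have a common law in $\mathcal E(a,B/4)$ with mean $\mathbf I_m$. The resulting error law lies in $\mathcal E(a,B)$ and has mean $\mathbf I_m$. Now $\lambda$ is a convolution of $k$ uniform laws on cubes, and $\tau_h$ changes each of them by at most $2rkh$ in norm. This again gives (5.6).

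Use coordinates $x=e^v\bar x$ with $\det\bar x=1$, in which $\mathrm d_*x$ is a product measure. Choose a nonzero $\psi\in C_c^\infty(0,1)$, and a nonzero smooth $\chi(\bar x)$ supported near $\mathbf I_m$. For a small constant $\theta\le e^{-2}/r$, put $h=\theta/k$ and
$$H(v)=2^{-k}\sum_{j=0}^k(-1)^j\binom kj\psi\Big(\frac vh-j\Big),\qquad g(x)=c\,k^{-\sigma}\frac{H(v)}{\|H\|_2}\,\chi(\bar x).$$

The summands of $H$ have disjoint supports in $[0,2\theta]$. The largest of the weights $2^{-k}\binom kj$ is at least $1/(k+1)$. Hence
$$\|H\|_2\gg k^{-3/2},\qquad\|H\|_\infty\ll k^{1/2}\|H\|_2,\qquad\|H^{(s)}\|_2\ll k^s\|H\|_2$$
for each integer $s\ge0$. It follows that $\int g\,\mathrm d_*x=0$, that $\|g\|\asymp ck^{-\sigma}$, and that $\|g\|_\infty\to0$. By interpolation, $\|\Delta^{\sigma/2}g\|\le Cc$. So $f_0\pm g\in\mathcal F$ for small $c$ and large $n$.

The vector $(Y_1,\dots,Y_r)$ is a function of $(v+W_i)_{i\le r}$, $\bar x$ and $(\Theta_i)_{i\le r}$. By (5.6), its laws under $f_0+g$ and $f_0-g$ are at total variation distance at most
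$$Ck^{3/2}\,2^{-k}(2r\theta)^k\le Ck^{3/2}e^{-2k}=o(1/n).$$
The laws of the two samples of size $n$ are therefore at distance $o(1)$. Le Cam's two-point bound [18, Chapter 2] shows that every estimator has maximal risk $\gg\|g\|^2\asymp(\log n)^{-2\sigma}$. ∎

**Corollary.** Under the assumptions of Theorem 4(ii), the minimax rate from three replicates is $(\log n)^{-2\sigma}$, over $f_X\in\mathcal F$ and errors in $\mathcal E(a,B)$ satisfying (4.1). The rate is the same whether the error laws are known or unknown.

Two questions remain open. We do not know whether two replicates can attain this rate. Nor do we know whether Theorem 1(C) extends to $m\ge3$.
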